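\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\wA}{\mathsf{A}}
\newcommand{\wB}{\mathsf{B}}
\newcommand{\wC}{\mathsf{C}}
\newcommand{\wD}{\mathsf{D}}
\newcommand{\wE}{\mathsf{E}}
\let\leq\leqslant
\let\geq\geqslant
\let\eps\varepsilon
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\Fib}{Fib}
\DeclareMathOperator{\Link}{link}
\DeclareMathOperator{\Swap}{swap}
\DeclareMathOperator{\Clear}{clear}

\title[Convex hulls of bounded length cyclic sequences]{Convex hulls of bounded length cyclic sequences: a complete description and a coefficient dichotomy}
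\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Bounded up/down times; Cyclic scheduling; Convex hulls; Facet coefficients; Universality}
\subjclass[2020]{90C11, 90C27, 90C57, 52B12}

\begin{document}

\begin{abstract}
Kalinowski, Lid\'en and Waterer gave two formulations for cyclic binary strings with bounded run lengths, one in state and start-up variables and one in flow variables, and asked for their integer hulls. We show that the first formulation is the projection of the second, and we describe its integer hull completely. For fixed bounds that allow any variation of the run lengths, both hulls have $2^{\Theta(n)}$ facets, where $n$ is the length of the string. The first hull needs only bounded coefficients. So does the flow hull if the upper bounds exceed the lower bounds by at most one. For all other bounds, apart from ten small cases that we leave open, the flow hull needs coefficients of size $2^{\Theta(n)}$, because its facets can carry out the Euclidean algorithm. Moreover, the face lattice of every rational polytope is an interval in the face lattice of a flow hull. As a by-product, stable set polytopes of circular-arc graphs of bounded degree can have facets with exponentially large coefficients.
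\end{abstract}

\maketitle

\section{Introduction}
Limits on how long a machine may stay on or off occur in production planning, unit commitment and rostering. On a linear time horizon their polyhedral structure is well understood \cite{LLM,PW}. Queyranne and Wolsey~\cite{QW} treat time-dependent lower and upper bounds. They show that a natural network formulation is integral, and that under a monotonicity assumption linearly many inequalities describe the convex hull in the state and start-up variables. Kalinowski, Lid\'en and Waterer~\cite{KLW} transferred both formulations to periodic schedules. The resulting polytopes, $Q$ in the flow variables and $P$ in the state and start-up variables, are no longer integral. Their paper restores integrality with additional variables and closes with three problems: determine the integer hull of $Q$, determine the integer hull of $P$, and decide whether $Q$ projects onto $P$. For both hulls it asks whether the number of facets is polynomial.

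The known cyclic results suggest that wrapping around should cost one family of rounding inequalities with small coefficients. For binary strings on a cycle without length bounds these are the odd cycle inequalities~\cite{AQBTC,BM}. Mahjoub and Mailfert~\cite{MM} describe the convex hull of the maximal stable sets of a cycle, which is the case of on-intervals of length one and off-intervals of length one or two. For matrices with circular ones in the rows, the method of Bartholdi, Orlin and Ratliff~\cite{BOR} has led to complete descriptions of packing polytopes by Gijswijt~\cite{Gij} and by Eisenbrand, Oriolo, Stauffer and Ventura~\cite{EOSV}, and of covering polyhedra by Bianchi, Nasini, Tolomei and Torres~\cite{BNTT}. At the other extreme, multicommodity flows and three-way transportation problems can encode arbitrary linear programs~\cite{DO,Itai}, but these encodings use networks or tables that are built for the given instance.

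We show that the expectation is correct for $P$ and fails badly for $Q$, even for fixed bounds, when the network is translation invariant and has bounded width. Section~\ref{sec:problem} states this dichotomy and proves that both hulls have exponentially many facets. Section~\ref{sec:flow} contains the main construction, which embeds the Euclidean algorithm in the facets of the integer hull of $Q$. It also shows that a description of the faces of these hulls for all bounds would include the face lattices of all rational polytopes. In Section~\ref{sec:yz} we prove that $Q$ projects onto $P$, and adapt the method of \cite{BNTT,EOSV,Gij} to describe the integer hull of $P$. This also gives the integer hull of $Q$ on the tame side of the dichotomy. Section~\ref{sec:open} lists what remains open.

\section{Problem description}\label{sec:problem}
We write $[a,b]$ for the set of integers from $a$ to $b$. Time periods are residues modulo $n$, and all data and variables are extended periodically to $\ints$. We are given integers $1\leq\alpha_t\leq\beta_t\leq n-1$ and $1\leq\gamma_t\leq\delta_t\leq n-1$. The set $Z$ consists of the pairs $(y,z)\in\{0,1\}^{2n}$ with the following properties:
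\begin{itemize}
\item the cyclic string $y$ is not constant,
\item a maximal run of ones that starts in period $t$ has its length in $[\alpha_t,\beta_t]$,
\item a maximal run of zeros that starts in period $t$ has its length in $[\gamma_t,\delta_t]$,
\item $z_t=1$ if and only if a maximal run of ones starts in period $t$.
\end{itemize}

We recall the two formulations from~\cite{KLW}. The network has nodes $(0,t)$ and $(1,t)$ for every period $t$. For $p\in[\alpha_t,\beta_t]$ there is an \emph{on-arc} from $(0,t)$ to $(1,t+p)$, and for $p\in[\gamma_t,\delta_t]$ there is an \emph{off-arc} from $(1,t)$ to $(0,t+p)$. Such an arc has \emph{length} $p$ and \emph{covers} the periods $t,\dots,t+p-1$. The polytope $Q$ consists of the triples $(x,y,z)$ in which $x$ is a nonnegative circulation with total flow $1$ on the arcs covering period $0$, $y_t$ is the flow on the on-arcs covering $t$, and $z_t$ is the flow through $(0,t)$. By flow conservation, every period is covered by flow $1$. The integer points of $Q$ are the directed cycles of length $n$, and they correspond bijectively to the elements of $Z$. We denote their convex hull by $Q_I$, and put $P_I=\conv(Z)=\proj_{y,z}(Q_I)$.

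The bounds are \emph{weakly monotone} if $t+\eps_t$ is nondecreasing in $t\in\ints$ for each $\eps\in\{\alpha,\beta,\gamma,\delta\}$. In this case we put $\eps^*(t)=\max\{r\in\ints: r+\eps_r\leq t\}$, so that
\begin{equation}\label{eq:adjoint}
r+\eps_r\leq t\iff r\leq\eps^*(t).
\end{equation}
With $z(r,t]=z_{r+1}+\dots+z_t$, the polytope $P$ is given by the following constraints for all $t$:
\begin{gather*}
z_t\geq y_t-y_{t-1},\qquad 0\leq y_t,z_t\leq1,\qquad z(\alpha^*(t),t]\leq y_t\leq z(\beta^*(t),t],\\
z(\gamma^*(t),t]\leq 1-y_{\gamma^*(t)},\qquad 1-y_{\delta^*(t)}\leq z(\delta^*(t),t].
\end{gather*}
It is shown in~\cite[Section 4.1]{KLW} that $Z=P\cap\ints^{2n}$.

The \emph{height} $\hgt(R)$ of an integral polytope $R$ is the smallest $H$ such that $R$ is the solution set of finitely many inequalities $c^\top v\leq c_0$ with $c$ integral and $\|c\|_\infty\leq H$. A lower bound on the height thus applies to every description, however it uses the equations of $R$. For constant bounds $(\alpha,\beta,\gamma,\delta)$ we put
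\[\Delta=\max\{\beta-\alpha,\ \delta-\gamma\},\qquad M=\beta+\delta.\]
If $\Delta=0$ then $Z$ has at most $M$ elements. For the other cases we prove the following.

\begin{theorem}\label{thm:main}
Fix constant bounds with $\Delta\geq1$, and let $n\to\infty$.
\begin{enumerate}[(i)]
\item Both $P_I$ and $Q_I$ have $2^{\Theta(n)}$ facets.
\item $\hgt(P_I)=O(1)$.
\item If $\Delta=1$, then $\hgt(Q_I)=O(1)$.
\item If $\Delta\geq2$ and $M\geq6$, then $\hgt(Q_I)=2^{\Theta(n)}$.
\end{enumerate}
\end{theorem}

The two examples used in~\cite{KLW}, $(1,2,1,2)$ and $(1,3,1,3)$, fall under (iii) and (iv), respectively. Parts (ii) and (iii) are contained in Corollary~\ref{cor:tame}, which comes with explicit descriptions, and the lower bound in (iv) is Theorem~\ref{thm:height}. The next two propositions give the remaining assertions.

\begin{proposition}\label{prop:upper}
For fixed constant bounds, $P_I$ and $Q_I$ have $2^{O(n)}$ facets and height $2^{O(n)}$.
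\end{proposition}
\begin{proof}
Let $A_0$ be the set of the $O(1)$ arcs covering period $0$. A directed cycle with $j$ arcs in $A_0$ has length $jn$. Hence $(x,y,z)\in Q$ lies in $Q_I$ if and only if $x=\sum_{e\in A_0}x^e$, where $x^e$ is a nonnegative circulation that vanishes on $A_0\setminus\{e\}$. This is a variant of the extended formulation in~\cite{KLW}. It has $O(n)$ variables and constraints, so it has $2^{O(n)}$ faces, and its projections have $2^{O(n)}$ facets. Every column has $O(1)$ nonzero entries, all equal to $\pm1$. By Hadamard's inequality and Cramer's rule, the projection cones are generated by integer vectors with entries $2^{O(n)}$. This bounds the heights.
\end{proof}

The lower bound on the number of facets uses the midpoint argument of Jeroslow~\cite{Jer}, see also~\cite{KW}.

\begin{proposition}\label{prop:count}
For constant bounds with $\Delta\geq1$ and $n\geq4M^2$, both $P_I$ and $Q_I$ have at least $2^{n/M^2-3}$ facets.
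\end{proposition}
\begin{proof}
We have $M\geq3$. Let $h=\lfloor M/2\rfloor$, and let $h'=h-1$ for even $M$ and $h'=h+1$ for odd $M$. Then $\{2h,h+h'\}=\{M-1,M\}$. Consider a cyclic word $g=(g_0,\dots,g_{N-1})$ with sum $n$ that is composed of the pieces $(h)$ and $(h',h,h)$. Put $t_0=0$ and $t_{i+1}=t_i+g_i$. Since $\Delta\geq1$, each of $M-1$ and $M$ is the sum of an admissible on-length and an admissible off-length, and we fix one such representation for each. This gives a path with two arcs from $(0,t_{i-1})$ to $(0,t_{i+1})$, which we associate with the letter $g_i$. These $N$ paths have total length $2n$. Sending flow $1/2$ along each of them gives a point $v(g)\in Q$, with $z_t=1/2$ for $t\in\{t_0,\dots,t_{N-1}\}$ and $z_t=0$ otherwise.

If $N$ is even, then $v(g)$ is the average of two cycles of length $n$ and lies in $Q_I$. We claim that for odd $N$ its projection is not in $P_I$. Suppose it is a convex combination of points $(y',z')\in Z$ with positive coefficients. Each $z'$ is supported on the periods $t_i$. If $g_{i-1}+g_i+g_{i+1}>M$, then at least $M$ periods lie strictly between $t_{i-1}$ and $t_{i+2}$, so $z'_{t_i}+z'_{t_{i+1}}\geq1$. Otherwise $M=3$ and $g_i=1$, so $z'_{t_i}+z'_{t_{i+1}}\leq1$. In both cases the average of this sum is $1$, and hence it equals $1$ for every $z'$. Summing over $i$ gives $2\sum_tz'_t=N$, a contradiction.

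The blocks $(h)^{2h+h'}$ and $(h',h,h)^h$ have the same sum $D=h(2h+h')\leq M^2$, and their numbers of letters differ by one. Let $m=\lfloor n/D\rfloor-1\geq3$. As $h$ and $2h+h'$ are coprime, there is a word of pieces with sum $n-mD\geq D$. Preceding this word by $m$ freely chosen blocks gives $2^m$ words, and $2^{m-1}$ of them have an odd number of letters.

Every piece ends with $h$, so the paths associated with the letters of one block do not depend on the other blocks. Given distinct odd words $g$ and $g'$, exchange their blocks in one position where they differ. This yields two even words and preserves $v(g)+v(g')$. Hence the midpoint of $v(g)$ and $v(g')$ lies in $Q_I$.

For each of $Q_I$ and $P_I$ we now have $2^{m-1}$ points outside the polytope whose pairwise midpoints are inside. Each point is an affine combination of three such midpoints, so it lies in the affine hull and violates a facet inequality. No valid inequality is violated by two of the points.
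\end{proof}

\section{The integer hull of the network formulation}\label{sec:flow}
\subsection{Cyclic programs}
We first identify a flexible class of faces of $Q_I$. A \emph{program} $\Pi$ on the \emph{wires} $0,\dots,K-1$ is a sequence of $m$ instructions. Each instruction permits certain transitions between wires:
\begin{itemize}
\item $\Link(i,j)$, for $i\neq j$, permits $i\to j$, and $k\to k$ for all $k$,
\item $\Swap(i,j)$ permits $i\to j$, $j\to i$, and $k\to k$ for all $k\notin\{i,j\}$,
\item $\Clear(i)$ permits $k\to k$ for all $k\neq i$,
\item the idle instruction permits $k\to k$ for all $k$.
\end{itemize}
A \emph{tour} is a sequence of wires $w_0,\dots,w_m$ with $w_m=w_0$ such that the $l$-th instruction permits $w_{l-1}\to w_l$. It \emph{uses} an instruction $\Link(i,j)$ if it makes the transition $i\to j$ there. We identify a tour with the binary vector $\xi$ that has $\xi_{l,i}=1$ if and only if $w_l=i$, and denote the convex hull of the tours by $T(\Pi)$.

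If instruction $l$ is $\Link(i,j)$, then its use is indicated by $\xi_{l,j}-\xi_{l-1,j}$. It follows that the indicator of every transition is a linear function of $\xi$. Conversely, $\xi$ is a linear function of the indicators of the starting wire and of the links used. The affine functions on $T(\Pi)$ are therefore exactly the functions
\begin{equation}\label{eq:weights}
\sigma(\text{tour})=\text{weight of the starting wire}+\text{total weight of the links used},
\end{equation}
with arbitrary real weights.

\begin{lemma}\label{lem:embed}
Let $\Pi$ have $K\geq3$ wires and $m$ instructions, and let $M\geq K+1$ and $n\geq M(2Km+M)$.
\begin{enumerate}[(i)]
\item For all constant bounds with $\Delta\geq2$ and $\beta+\delta=M$, a face of $Q_I$ is affinely isomorphic to $T(\Pi)$.
\item There are bounds with $M-3\leq\alpha_t\leq\beta_t\leq M-1$ and $\gamma_t=\delta_t=1$ for which a face of $\conv(Z)$ is affinely isomorphic to $T(\Pi)$.
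\end{enumerate}
\end{lemma}
\begin{proof}
Before each link or swap we bring its two wires next to each other by swaps of neighbouring wires, and afterwards we undo these swaps. This does not change the isomorphism type of $T(\Pi)$. We obtain at most $2Km$ instructions, all of whose transitions $i\to j$ have $|i-j|\leq1$. Give each of them the duration $M-1$. Then append $n\bmod(M-1)$ idle instructions of duration $M$, and enough idle instructions of duration $M-1$ to reach the total duration $n$. Let $\tau_l$ be the total duration of the first $l$ instructions. We represent wire $i$ after instruction $l$ by the node $(0,\tau_l+i)$. Since $K\leq M-1$, these nodes are distinct, except that the last layer coincides with the first.

(i) Exchanging on and off gives an isomorphic network, so we may assume $\beta-\alpha\geq2$. Represent a transition $i\to j$ of instruction $l$ by the path from $(0,\tau_{l-1}+i)$ to $(0,\tau_l+j)$ that consists of an on-arc followed by an off-arc of length $\delta$. The on-arc exists because its length is in $[\beta-2,\beta]$. Two such paths have the same middle node only if they have the same end node. A cycle in the union of the paths visits the layers in cyclic order, and has length $n$ if and only if it visits each layer once. So the cycles of length $n$ in this union correspond to the tours. They are the vertices of the face of $Q_I$ on which $x$ vanishes for all other arcs. On this face $\xi$ is read off from $z$, and $(x,y,z)$ is a linear function of the transition indicators, hence of $\xi$.

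(ii) Use the same paths with $\delta=1$, treating $\Clear$ as idle. In period $\tau_{l-1}+i$ allow exactly the on-lengths that these paths use. This is one value or two consecutive values. In the other periods put $\alpha_t=\beta_t=M-1$. The required face is given by $z_t=0$ for these other periods, and by $z_{\tau_l+i}=0$ whenever instruction $l$ is $\Clear(i)$.
\end{proof}

\subsection{Facets with exponential coefficients}
We define a program $\Pi_m$ on five wires $\wA,\wB,\wC,\wD,\wE$. It starts with the instruction $o=\Link(\wB,\wC)$. For $k=0,1,\dots,m$ it continues with the seven links $a_k,\dots,g_k$ of Table~\ref{tab:stage}, in this order. It ends with
\[\Clear(\wA),\quad\Clear(\wC),\quad\Swap(\wA,\wB),\quad\Swap(\wB,\wE),\quad\Swap(\wC,\wD).\]
There are $7m+13$ instructions. The last five send $\wB$ to $\wA$, $\wE$ to $\wB$ and $\wD$ to $\wC$. So the tours are the sequences of links, taken in program order, that lead from $\wA$ to $\wB$, from $\wB$ to $\wE$, or from $\wC$ to $\wD$. We write a tour as the word formed by its links, and single out
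\[v_k=a_kb_ke_kg_k,\qquad v'_k=o\,a_kb_kf_k.\]

\begin{table}[htb]
\centering\small
\begin{tabular}{lccccccc}
\toprule
link & $a_k$ & $b_k$ & $c_k$ & $d_k$ & $e_k$ & $f_k$ & $g_k$\\
\midrule
from & $\wC$ & $\wB$ & $\wA$ & $\wC$ & $\wA$ & $\wA$ & $\wB$\\
to & $\wB$ & $\wA$ & $\wD$ & $\wA$ & $\wB$ & $\wE$ & $\wD$\\
weight & $q_k$ & $p_k$ & $-p_k-q_k$ & $\max\{p_k,q_k\}$ & $0$ & $-p_k$ & $-q_k$\\
\bottomrule
\end{tabular}
\medskip
\caption{Stage $k$ of the program $\Pi_m$, and the weights used in the proof of Proposition~\ref{prop:euclid}.}\label{tab:stage}
\end{table}

For coprime positive integers $p_0$ and $q_0$, the subtractive Euclidean algorithm is the recursion
\begin{equation}\label{eq:euclid}
(p_{k+1},q_{k+1})=\begin{cases}(p_k-q_k,\ q_k)&\text{if }p_k\geq q_k,\\ (p_k,\ q_k-p_k)&\text{if }p_k<q_k.\end{cases}
\end{equation}
It reaches $(0,1)$ and then stays there. The program $\Pi_m$ does not depend on $(p_0,q_0)$, but every run of at most $m$ steps is visible in one of its faces.

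\begin{proposition}\label{prop:euclid}
Suppose $(p_m,q_m)=(0,1)$. Then $T(\Pi_m)$ has a nonempty face $F$ with $v_0\notin F$ and the following property. For every affine function $\sigma$ that vanishes on $F$ there is a $\lambda\in\reals$ with
\[\sigma(v_k)=\lambda p_k\quad\text{and}\quad\sigma(v'_k)=\lambda q_k\qquad\text{for all }k\in[0,m].\]
\end{proposition}
\begin{proof}
Give weight $0$ to $o$ and to the starting wires, and use Table~\ref{tab:stage} for the other links. We first check that all tours have nonnegative weight. Only links into $\wD$ or $\wE$ can have negative weight, and such a link is the last link of its tour. The sequences $(p_k)$ and $(q_k)$ are nonincreasing, and $\max\{p_k,q_k\}=p_{k+1}+q_{k+1}$.
\begin{description}
\item[From $\wA$ to $\wB$] Such a tour uses no link of negative weight.
\item[From $\wB$ to $\wE$] The tour ends with some $f_k$. It has entered $\wA$ by a link $b_j$ or $d_j$ with $j\leq k$, whose weight is at least $p_k$.
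\item[From $\wC$ to $\wD$] The tour starts with $a_j$ or $d_j$ and ends with $c_k$ or $g_k$, where $j\leq k$. The first link has weight at least $q_k$, which settles the tours ending with $g_k$. Suppose the tour ends with $c_k$. If it starts with $d_j$, then $j<k$, and $d_j$ has weight $p_{j+1}+q_{j+1}\geq p_k+q_k$. If it starts with $a_j$, then it also uses some $b_i$ with $i\leq k$, and $q_j+p_i\geq p_k+q_k$.
\end{description}
Let $F$ be the face spanned by the tours of weight $0$. The tour $v_k$ has weight $p_k$, so $v_0\notin F$ and $v_m\in F$. The following tours also have weight $0$:
\begin{align}
&e_k,\quad b_kf_k,\quad a_kg_k,\quad a_kb_kc_k &&\text{for }k\leq m,\label{eq:t1}\\
&d_kc_{k+1}&&\text{for }k<m,\label{eq:t2}\\
&o\,d_kf_k,\quad a_kg_{k+1}&&\text{for }k<m\text{ with }p_k\geq q_k,\label{eq:t3}\\
&d_ke_kg_k,\quad b_kf_{k+1}&&\text{for }k<m\text{ with }p_k<q_k.\label{eq:t4}
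\end{align}

Now let $\sigma$ be any affine function vanishing on $F$, written in the form~\eqref{eq:weights}. The weights of the starting wires $\wB$ and $\wC$ can be absorbed into the links that enter $\wE$ and $\wD$, respectively. Let $s$ be the weight of the starting wire $\wA$, and from now on let the name of a link stand for its weight in $\sigma$. From~\eqref{eq:t1} and~\eqref{eq:t2} we obtain
\[e_k=-s,\quad f_k=-b_k,\quad g_k=-a_k,\quad c_k=-a_k-b_k,\quad d_k=a_{k+1}+b_{k+1}.\]
For $X_k=\sigma(v_k)$ and $Y_k=\sigma(v'_k)$ this gives
\[X_k=b_k-s,\qquad Y_k=a_k+o,\qquad X_{k+1}+Y_{k+1}=d_k+o-s.\]
If $p_k\geq q_k$, then~\eqref{eq:t3} gives $d_k+o=b_k$ and $a_{k+1}=a_k$, and therefore
\[(X_{k+1},Y_{k+1})=(X_k-Y_k,\ Y_k).\]
If $p_k<q_k$, then~\eqref{eq:t4} gives $d_k-s=a_k$ and $b_{k+1}=b_k$, and therefore
\[(X_{k+1},Y_{k+1})=(X_k,\ Y_k-X_k).\]
So in each step $(X_k,Y_k)$ undergoes the same invertible linear map as $(p_k,q_k)$ does in~\eqref{eq:euclid}. Since $v_m\in F$, we have $(X_m,Y_m)=\lambda(0,1)=\lambda(p_m,q_m)$ for some $\lambda$. The claim follows by backward induction.
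\end{proof}

We denote the Fibonacci numbers by $\Fib_1=\Fib_2=1$, $\Fib_3=2$, and so on.

\begin{lemma}\label{lem:height}
If a $0/1$-polytope $R\subseteq\reals^N$ has a face affinely isomorphic to $T(\Pi_m)$ with $m\geq1$, then $\hgt(R)\geq\Fib_{m+1}/N$.
\end{lemma}
\begin{proof}
The pair $(p_0,q_0)=(\Fib_{m+1},\Fib_m)$ reaches $(0,1)$ after $m$ steps. The face $F$ from Proposition~\ref{prop:euclid} is a face of $R$ that does not contain $v_0$. Hence every description of $R$ contains an inequality $c^\top v\leq c_0$ that is tight on $F$ and not tight at $v_0$. Its slack $\sigma(v)=c_0-c^\top v$ satisfies $(\sigma(v_0),\sigma(v'_0))=\lambda(p_0,q_0)$ with $\lambda>0$. Suppose $c$ is integral. As $\sigma$ vanishes at a vertex of $F$, its values at the vertices of $R$ are integers not exceeding $N\|c\|_\infty$. Since $p_0$ and $q_0$ are coprime, $\lambda$ is an integer. Thus $p_0\leq\sigma(v_0)\leq N\|c\|_\infty$.
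\end{proof}

\begin{theorem}\label{thm:height}
Let the bounds be constant with $\Delta\geq2$ and $M\geq6$, and suppose that $m=\lfloor(n-M^2)/(70M)\rfloor-2$ is positive. Then
\[\hgt(Q_I)\geq\frac{\Fib_{m+1}}{2n^2}.\]
The same bound holds for the projection of $Q_I$ onto the $x$-variables.
\end{theorem}
\begin{proof}
We have $n\geq M(10(7m+13)+M)$, so Lemma~\ref{lem:embed}(i) applies to $\Pi_m$. The polytope $Q_I$ is affinely isomorphic to its projection onto the $x$-variables, and there are at most $2n^2$ variables. Now apply Lemma~\ref{lem:height}.
\end{proof}

The construction carries over to other cyclic polytopes.

\begin{corollary}\label{cor:other}
Each of the following polytopes has height $2^{\Omega(n)}$:
\begin{enumerate}[(i)]
\item $\conv(Z)$, for suitable bounds with $3\leq\alpha_t\leq\beta_t\leq5$ and $\gamma_t=\delta_t=1$,
\item the stable set polytope of the intersection graph of all cyclic intervals in $\ints/n\ints$ with four, five or six elements,
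\item the convex hull of the cyclic words $w$ of length $n$ over five letters, in the $25n$ binary variables that indicate the values of the pairs $(w_{l-1},w_l)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:height} it suffices to find a face isomorphic to $T(\Pi_m)$ with $m=\Omega(n)$. For (i) use Lemma~\ref{lem:embed}(ii) with $M=6$. In (ii), the stable sets that cover every point of $\ints/n\ints$ span a face. It is isomorphic to $Q_I$ for the bounds $(3,5,1,1)$, so Lemma~\ref{lem:embed}(i) applies. In (iii), extend $\Pi_m$ to length $n$ by idle instructions, and set the variables of all forbidden transitions to zero.
\end{proof}

The graphs in (ii) are circular-arc graphs of bounded degree. For proper circular-arc graphs, by contrast, every facet has at most two different nonzero coefficients~\cite{EOSV}. For words over two letters, the analogue of (iii) is described by the odd cycle inequalities together with the obvious local constraints~\cite{AQBTC,BM}.

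\subsection{Universality}
With more wires we can prescribe the local structure of $Q_I$. For a polytope $G$ and a nonempty face $F$, let $S(F,G)$ be the cone of affine functions on $G$ that are nonnegative and vanish on $F$. These are the valid inequalities for $G$ that are tight on $F$, taken modulo equations. The face lattice of $S(F,G)$ is dual to the interval between $F$ and $G$ in the face lattice of $G$.

\begin{theorem}\label{thm:universal}
Let $B$ be an integer $r\times d$ matrix whose entries have at most $L$ bits, and let $\mathcal C=\{u\in\reals^d:u\geq0,\ Bu\geq0\}$. Let the bounds be constant with $\Delta\geq2$ and $M\geq d+13$. There is an $n_0=O(M^2+Mrd^2L)$ such that for every $n\geq n_0$ the polytope $Q_I$ has faces $F\subseteq G$ for which $S(F,G)$ is linearly isomorphic to $\mathcal C$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:embed}(i) it suffices to find such a face $F$ in $G=T(\Pi)$, for a program $\Pi$ with $d+12$ wires and $O(rdL)$ instructions.

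\emph{Step 1: additions.} We use the standard reduction by binary expansion, compare~\cite{DO,Itai}. Put $u_0=0$. For each row of $B$, evaluate its positive part and then its negative part at $u$ by Horner's scheme, starting from $u_0$. Every step doubles the previous value or adds one of $u_1,\dots,u_d$ to it, and introduces one new variable and one equation $u_i+u_j=u_k$. A further variable and equation express that the positive part is the negative part plus a slack. The nonnegative solutions of these $O(rdL)$ equations form a cone linearly isomorphic to $\mathcal C$. When the equations are processed in order, at most three of the new variables are needed at any time.

\emph{Step 2: drawings.} We encode the equations by the familiar geometric construction for adding segments. We build an acyclic digraph $H$ with a node $r_0$, whose arcs are labelled by the subsets $12$, $13$, $23$, $123$ of $\{1,2,3\}$. A \emph{drawing} is a map $\rho:V(H)\to\reals^2$ with $\rho(r_0)=0$ such that, for every arc $vw$, the vector $\rho(w)-\rho(v)$ is a nonnegative multiple of
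\[(1,1),\quad(0,-1),\quad(-1,0),\quad(0,0)\qquad\text{for the labels}\qquad12,\quad13,\quad23,\quad123,\]
respectively. For every variable $u_i$ with $i\neq0$ we take nodes $r_i,r'_i$ and arcs $r_i\xrightarrow{23}r'_i$ and $r_0\xrightarrow{123}r'_i$. They say exactly that $\rho(r'_i)=0$ and $\rho(r_i)=(u_i,0)$ for some $u_i\geq0$. For every equation $u_i+u_j=u_k$ we take four new nodes $a,a',b,b'$ and the arcs
\begin{gather*}
r_j\xrightarrow{12}a,\qquad a\xrightarrow{13}a',\qquad r_k\xrightarrow{123}a',\\
a\xrightarrow{23}b,\qquad r_0\xrightarrow{12}b,\qquad b\xrightarrow{13}b',\qquad r_i\xrightarrow{123}b'.
\end{gather*}
The first arc gives $\rho(a)=(u_j+\theta,\theta)$ with $\theta\geq0$, and the next two give $u_j+\theta=u_k$. The fourth and fifth give $\rho(b)=(\theta,\theta)$, and the last two give $\theta=u_i$. Conversely, for a nonnegative solution of the equation these positions satisfy all seven conditions. So the cone of drawings is linearly isomorphic to $\mathcal C$. The underlying graph of $H$ is connected.

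Order the nodes by listing $r_i,r'_i$ when the variable $u_i$ is introduced, and $a,a',b,b'$ when their equation is processed. This is a topological order. Call a node \emph{active} from its own position up to that of its last out-neighbour, or only at its own position if it has none. At most $(d+1)+3+2=d+6$ nodes are active at any position.

\emph{Step 3: the program.} Take source wires $S_1,S_2,S_3$, sink wires $T_1,T_2,T_3$, and $d+6$ work wires. Each node occupies a work wire while it is active. For each node $w$ in turn, choose an unoccupied work wire and clear it. Link the three source wires and the wires of the in-neighbours of $w$ to it, and then link it to the three sink wires. At the end, clear all wires other than the sink wires, and swap $S_i$ with $T_i$ for $i=1,2,3$. The tours of this program are the pairs $(i;w_0,\dots,w_l)$, where $i\in\{1,2,3\}$ and $w_0,\dots,w_l$ is a directed path in $H$ with $l\geq0$. By~\eqref{eq:weights}, the affine functions on $G$ are the functions
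\[\sigma(i;w_0,\dots,w_l)=\varphi_i(w_0)+\sum_{j=1}^lc(w_{j-1}w_j)-\psi_i(w_l).\]

\emph{Step 4: the face.} Let $F$ be the smallest face that contains all tours $(i;w)$, and all tours $(i;v,w)$ for which $i$ belongs to the label of $vw$. If $\sigma\in S(F,G)$, then $\psi=\varphi$, and for every arc $vw$ and every $i$,
\begin{equation}\label{eq:potential}
c(vw)\geq\varphi_i(w)-\varphi_i(v),\quad\text{with equality if $i$ belongs to the label of $vw$}.
\end{equation}
Conversely, these conditions imply $\sigma\in S(F,G)$, because then
\begin{equation}\label{eq:telescope}
\sigma(i;w_0,\dots,w_l)=\sum_{j=1}^l\bigl(c(w_{j-1}w_j)-\varphi_i(w_j)+\varphi_i(w_{j-1})\bigr).
\end{equation}
We may add a constant to each $\varphi_i$ and so assume $\varphi_i(r_0)=0$. Put $\rho=(\varphi_1-\varphi_3,\ \varphi_2-\varphi_3)$. Weights $c$ satisfying~\eqref{eq:potential} exist if and only if $\rho$ is a drawing. In that case they are unique, and~\eqref{eq:telescope} expresses $\sigma$ as a linear function of $\rho$. This maps the cone of drawings onto $S(F,G)$. The map has a linear inverse, since $H$ is connected and
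\[\rho(w)-\rho(v)=\bigl(\sigma(3;v,w)-\sigma(1;v,w),\ \sigma(3;v,w)-\sigma(2;v,w)\bigr)\]
for every arc $vw$.
\end{proof}

\begin{corollary}
Let $R$ be a rational polytope of dimension $d$, and let the bounds be constant with $\Delta\geq2$ and $M\geq d+14$. For all sufficiently large $n$, the face lattice of $R$ is isomorphic to an interval in the face lattice of $Q_I$.
\end{corollary}
\begin{proof}
The nonnegative affine functions on $R$ form a pointed rational cone of dimension $d+1$ whose face lattice is dual to that of $R$. Taking $d+1$ linearly independent defining inequalities as coordinates brings it into the form required in Theorem~\ref{thm:universal}.
\end{proof}

\section{A tight formulation in the $(y,z)$-space}\label{sec:yz}
In this section the bounds are weakly monotone. As in~\cite{BOR}, we pass to partial sums. Given $(y,z)\in\reals^{2n}$, put $\kappa=z_0+\dots+z_{n-1}$, and define $U_t$ and $W_t$ for $t\in\ints$ by
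\[U_0=0,\qquad U_t-U_{t-1}=z_t,\qquad W_t=U_t-y_t.\]
Then $U_{t+n}=U_t+\kappa$ and $W_{t+n}=W_t+\kappa$. The polytope $P$ is given by
\begin{align}
U_{t-1}\leq U_t,\qquad &W_{t-1}\leq W_t,\label{eq:mono}\\
U_{\beta^*(t)}\leq W_t&\leq U_{\alpha^*(t)},\label{eq:on}\\
W_{\delta^*(t)}+1\leq U_t&\leq W_{\gamma^*(t)}+1,\label{eq:off}
\end{align}
for $t\in[0,n-1]$, or equivalently for all $t\in\ints$. The remaining variable bounds are implied, because these inequalities give $0\leq z_t\leq y_t$ and $U_t\leq W_t+1$.

\subsection{The projection of the network formulation}
The next result answers Problem~3 of~\cite{KLW}.

\begin{proposition}\label{prop:proj}
We have $\proj_{y,z}(Q)=P$. For constant bounds with $\Delta\leq1$ the projection is injective on $Q$.
\end{proposition}
\begin{proof}
Let $(x,y,z)\in Q$. The flow through $(0,t)$ is $U_t-U_{t-1}$, and the flow through $(1,t)$ is $z_t-y_t+y_{t-1}=W_t-W_{t-1}$. This gives~\eqref{eq:mono}. Unroll the network to the node set $\{0,1\}\times\ints$. By~\eqref{eq:adjoint}, every on-arc leaving $(0,r)$ with $\alpha^*(t)<r\leq t$ covers $t$, and every on-arc covering $t$ leaves a node $(0,r)$ with $\beta^*(t)<r\leq t$. Hence $U_t-U_{\alpha^*(t)}\leq y_t\leq U_t-U_{\beta^*(t)}$, which is~\eqref{eq:on}. For the off-arcs we get $W_t-W_{\gamma^*(t)}\leq1-y_t\leq W_t-W_{\delta^*(t)}$ in the same way, which is~\eqref{eq:off}.

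Conversely, let $(y,z)\in P$. We construct the flow by matching the switches in first-in-first-out order. By~\eqref{eq:on} and~\eqref{eq:off} the sequence $U$ is not constant, so $\kappa>0$. For $\theta\in\reals$ we can therefore define
\[u(\theta)=\min\{t:U_t\geq\theta\},\qquad w(\theta)=\min\{t:W_t\geq\theta\}.\]
Write $u=u(\theta)$, $w=w(\theta)$ and $u'=u(\theta+1)$. From \eqref{eq:adjoint} and \eqref{eq:mono}--\eqref{eq:off} we obtain
\begin{align*}
U_{\alpha^*(w)}&\geq W_w\geq\theta, &&\text{hence }u+\alpha_u\leq w,\\
W_{u+\beta_u}&\geq U_u\geq\theta, &&\text{hence }w\leq u+\beta_u,\\
W_{\gamma^*(u')}&\geq U_{u'}-1\geq\theta, &&\text{hence }w+\gamma_w\leq u',\\
U_{w+\delta_w}&\geq W_w+1\geq\theta+1, &&\text{hence }u'\leq w+\delta_w.
\end{align*}
So every $\theta$ selects an on-arc from $(0,u)$ to $(1,w)$ and an off-arc from $(1,w)$ to $(0,u')$ in the unrolled network. Let $x_a$ be the Lebesgue measure of the set of $\theta$ that select the arc $a$. Replacing $\theta$ by $\theta+\kappa$ shifts the selected arcs by $n$, so $x$ is periodic. Inflow and outflow both equal $U_t-U_{t-1}=z_t$ at $(0,t)$, and both equal $W_t-W_{t-1}$ at $(1,t)$. The selected on-arc covers $t$ if and only if $W_t<\theta\leq U_t$, and the selected off-arc covers $t$ if and only if $U_t-1<\theta\leq W_t$. These intervals have lengths $y_t$ and $1-y_t$. Hence $(x,y,z)\in Q$.

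Finally, let the bounds be constant with $\Delta\leq1$. If there is an on-arc of length $\alpha+1$ leaving $(0,t-\alpha)$, its flow is $y_t-z(t-\alpha,t]$. Together with $z$, this determines the flows on the on-arcs of length $\alpha$. The flows on the off-arcs are determined in the same way by the numbers $1-y_t$ and $W_t-W_{t-1}$.
\end{proof}

\subsection{Circuit inequalities}
We follow the approach that \cite{BNTT,EOSV,Gij} take for circular matrices. Collect $U_0,\dots,U_{n-1},W_0,\dots,W_{n-1}$ in a vector $\pi$. After reducing the indices modulo $n$, the slack of each of the $6n$ inequalities \eqref{eq:mono}--\eqref{eq:off} has the form
\[s_e=\pi_j-\pi_i+b_e-\omega_e\kappa,\qquad b_e,\omega_e\in\{-1,0,1\}.\]
It is an affine function of $(y,z)$, namely the slack of one of the constraints defining $P$. We regard $e$ as an arc from $i$ to $j$, and obtain a digraph $\Gamma$ with $2n$ nodes and $6n$ arcs. A \emph{circuit} $C$ is a cycle in the underlying multigraph together with a direction of traversal. Let $C^+$ and $C^-$ be its sets of forward and backward arcs. Put $b(C)=\sum_{e\in C^+}b_e-\sum_{e\in C^-}b_e$, and define $\omega(C)$ in the same way. The entries of $\pi$ cancel around $C$, so every point of $P$ satisfies
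\begin{equation}\label{eq:cycle}
\sum_{e\in C^+}s_e\geq\sum_{e\in C^+}s_e-\sum_{e\in C^-}s_e=b(C)-\omega(C)\kappa.
\end{equation}
If $b(C)=k\,\omega(C)+r$ with integers $k$ and $0<r<\omega(C)$, the \emph{circuit inequality} of $C$ is
\begin{equation}\label{eq:circuit}
\sum_{e\in C^+}s_e(y,z)+r\sum_{t\in[0,n-1]}z_t\geq r(k+1).
\end{equation}
The following theorem solves Problem~2 of~\cite{KLW}.

\begin{theorem}\label{thm:hull}
For weakly monotone bounds, $P_I$ is the set of points in $P$ that satisfy all circuit inequalities. These can be separated with $O(n^2)$ arithmetic operations.
\end{theorem}
\begin{proof}
Consider a point of $Z$. If $\kappa\geq k+1$, then~\eqref{eq:circuit} holds because the slacks are nonnegative. If $\kappa\leq k$, then~\eqref{eq:cycle} gives $\sum_{e\in C^+}s_e\geq r+\omega(C)(k-\kappa)\geq r(k+1-\kappa)$. So the circuit inequalities are valid.

For a fixed integer $\kappa$, the system $s_e\geq0$, $U_0=0$ in the variables $\pi$ is totally unimodular with an integral right-hand side. Hence every point of $P$ with integral $\kappa$ lies in $P_I$. Now take a point of $P$ that satisfies all circuit inequalities and has $\kappa=k+\lambda$ with $k\in\ints$ and $0<\lambda<1$. We look for a vector $\rho$ with
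\begin{equation}\label{eq:split}
0\leq\rho_j-\rho_i+(1-\lambda)(b_e-k\omega_e)\leq s_e\qquad\text{for every arc $e=ij$ of $\Gamma$}.
\end{equation}
By the negative cycle criterion for difference constraints, $\rho$ exists if and only if every circuit $C$ satisfies
\begin{equation}\label{eq:criterion}
\sum_{e\in C^+}s_e\geq(1-\lambda)r,\qquad\text{where }r=b(C)-k\,\omega(C).
\end{equation}
This is trivial for $r\leq0$. For $r\geq\omega(C)$ it follows from~\eqref{eq:cycle}, whose right-hand side is $r-\lambda\omega(C)$. In the remaining case $0<r<\omega(C)$ it is the circuit inequality of $C$.

So $\rho$ exists, and after adding a constant its entry for $U_0$ is zero. The left inequalities in~\eqref{eq:split} say that $(\rho/(1-\lambda),\,k)$ represents a point of $P$. The right inequalities say the same for $((\pi-\rho)/\lambda,\,k+1)$. Both points lie in $P_I$, and $(\pi,\kappa)$ is their convex combination with coefficients $1-\lambda$ and $\lambda$.

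For an arbitrary point of $P$ with fractional $\kappa$, the Bellman--Ford algorithm either solves~\eqref{eq:split} or finds a circuit violating~\eqref{eq:criterion}, and hence a violated circuit inequality. It runs on a digraph with $2n$ nodes and $12n$ arcs.
\end{proof}

\begin{example}
Let the bounds be constant, and suppose that $\alpha+\gamma$ does not divide $n$. Alternating between the right inequalities of~\eqref{eq:on} and~\eqref{eq:off} gives a circuit with $C^-=\emptyset$ and $b(C)/\omega(C)=n/(\alpha+\gamma)$. Its inequality simplifies to $\sum_tz_t\leq\lfloor n/(\alpha+\gamma)\rfloor$, which is one of the inequalities found in~\cite[Section 4.2]{KLW}.
\end{example}

\begin{corollary}\label{cor:tame}
For constant bounds put $\Lambda=\alpha+\beta+\gamma+\delta+2$. Then $\hgt(P_I)\leq2\Lambda$. If $\Delta\leq1$, then $Q_I$ is described by the constraints of $Q$ and the circuit inequalities, and $\hgt(Q_I)\leq2\Lambda$.
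\end{corollary}
\begin{proof}
Each $z_t$ occurs in at most $\Lambda$ of the slacks $s_e$ and each $y_t$ in at most $6\leq\Lambda$, always with coefficient $\pm1$. At most $\Lambda$ arcs have $\omega_e\neq0$, so $r<\Lambda$ in~\eqref{eq:circuit}. Thus all coefficients are at most $2\Lambda$ in absolute value. For $\Delta\leq1$, Proposition~\ref{prop:proj} gives an affine bijection from $Q$ to $P$, and it maps $Q_I$ onto $P_I$. Hence $Q_I=\{(x,y,z)\in Q:(y,z)\in P_I\}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. For general weakly monotone bounds a circuit has at most $2n$ arcs, so Theorem~\ref{thm:hull} gives $\hgt(P_I)=O(n)$. Corollary~\ref{cor:other}(i) shows that this fails without weak monotonicity, even when no run is longer than five periods.

\section{Open problems}\label{sec:open}
Theorem~\ref{thm:main} does not determine the growth of $\hgt(Q_I)$ when $\Delta\geq2$ and $M\leq5$. This leaves ten quadruples, or five up to exchanging on and off.

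\begin{problem}
Determine the growth of $\hgt(Q_I)$ for the bounds $(1,3,1,1)$, $(1,3,1,2)$, $(1,3,2,2)$, $(1,4,1,1)$ and $(2,4,1,1)$.
\end{problem}

The restriction $M\geq6$ comes from the five wires of the program $\Pi_m$, which raises a question about cyclic dynamic programs in general.

\begin{problem}
Is the height of the polytope in Corollary~\ref{cor:other}(iii) still exponential for words over three or four letters?
\end{problem}

\end{document}
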